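# Machine-Learning Aided Peer Prediction beyond Learnable Classes

Claude

*Autonomous unpublished manuscript*

In Information Elicitation without Verification (IEWV), a principal pays for answers that she cannot check. Liu and Chen (EC 2017) proposed scoring a binary label against a classifier trained on the other workers' reports. They regarded learnability as the natural limit of this method.

In this paper, we determine the limit for arbitrary finite label sets, and find that it lies beyond learnability. Each worker labels one task and is paid an amount in $[0,1]$. He believes that an unknown classifier from a class $\mathcal F$ matches his observation with probability at least $(1+\delta)/2$. We ask for a truthful equilibrium in which any reduction of effort that leaves error $p\le 1/2$ about the observation costs him at least $\delta p/12$. For exchangeable workers, $\Theta(d/(\delta^2p))$ workers are necessary and sufficient, where $d\ge2$ is the Natarajan dimension of $\mathcal F$. Moreover: (1) Our mechanism re-assigns no task and knows no prior. It asks for a report and one extra label. (2) A constant number of workers suffices on some classes where no learner, given any prescribed number of examples, is right even 1% of the time. (3) When the prior is unknown and $\delta<1$, the extra label is necessary in general. (4) The accuracy threshold $1/2$ cannot be lowered. In our mechanism the incentive for effort is strict, while the truthful report is a weak best response.

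## 1 INTRODUCTION

A principal who buys labels from a crowd usually cannot tell whether they were produced with care. Peer prediction addresses this problem by giving a task to several workers and comparing their answers. Liu and Chen [16] observed that the features of a task can take the place of the second worker. Their mechanism trains a classifier on everybody else's reports and uses its prediction as the reference answer. It handles binary labels and concept classes of bounded VC dimension, and it re-assigns a few tasks to estimate error rates.

How far can this idea go? Liu and Chen argue that a relationship between features and labels which cannot be learned should not be expected to help [16, Section 4.1]. The question matters most when there are many possible answers, as when workers identify a species or match a product to a catalogue. Producing a good reference answer is then difficult.

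Our starting point is that the principal never has to produce an answer. She needs a *test* that accepts the worker's true observation and rejects whatever he is tempted to submit in its place. She does not know which wrong labels are tempting, but the workers do. We let each worker report his observation and place a bet, and we pay him when the bet passes the test. Every bet that differs from its report becomes a negative training example for the test of other workers. In a truthful equilibrium, few such bets survive.

We assume throughout that each worker believes the unknown classifier matches his observation with probability at least $(1+\delta)/2$, and that payments lie in $[0,1]$. Let $d$ be the Natarajan dimension of the concept class. Our results are as follows.

1. In every truthful equilibrium of our mechanism, the expected number of workers whose observation does not beat every other label by $\delta/2$ in expected test score is $O(d/\delta^2)$. The bound is independent of the numbers of workers and labels, and needs no independence or symmetry (Theorem 4.4).
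2. For exchangeable workers and every class with $d\ge2$, the number of workers needed to make all shortcuts of error $p\le1/2$ cost $\delta p/12$ is $\Theta(d/(\delta^2p))$. The lower bound allows arbitrary messages and a known prior (Theorem 4.2).
3. There are classes with $d=1$ on which the mechanism works with a constant number of workers, although every machine prediction is almost always wrong (Theorem 7.1).
4. For $\delta<1$, a prior-free truthful mechanism that collects only a label can fail to reward effort at all, already with three labels (Theorem 8.1). If the classifier's accuracy is exactly $1/2$, every mechanism can fail, even when it is far more likely to output the observed label than any other (Theorem 8.2).

Section 2 gives the model and Section 3 explains our approach. Section 4 presents the mechanism, whose learning guarantee is proved in Section 5. Section 6 gives the matching bounds for effort. Sections 7 and 8 contain the examples, and Section 9 concludes.

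### 1.1 Related work

Miller et al. [19] obtain truthful reports from a known prior. Prelec [22] removes the principal's need to know the prior by asking for a second report, and Radanovic and Faltings [23] study the limits of asking for the signal alone. Our bet is a second report of a different kind.

Multi-task mechanisms [8, 14, 17, 25] compare workers on shared tasks. Kong's mechanism [14], for example, uses twice as many shared tasks as there are labels, and Aznag et al. [3] study how many samples such payments require. Kong and Schoenebeck [15] and Schoenebeck and Yu [24] connect peer prediction to learned scores that separate matched pairs from unrelated ones. The latter allow infinite signal spaces, using shared tasks and a learnable scoring function. The closest work to ours remains [16]. We know of no earlier characterization of the concept classes whose features can replace shared tasks.

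Multiclass learnability is characterized by the DS dimension [4, 7]. Brukhim et al. [4], using a construction of Januszkiewicz and Świątkowski [13], showed that it can be infinite when the Natarajan dimension [20] is one. The best sample bounds for prediction [5, 21] therefore contain a DS term, while our bound contains none. Choosing between two *displayed* labels is a partial concept learning problem [1], whose optimal agnostic rate was recently obtained by Zou [26]. We need a rule that judges one label without seeing its rival, and we obtain the same rate for this task.

We borrow several ideas. Training against best responses is the principle of generative adversarial networks [11]. Using shattered sets to judge labels goes back to Hanneke [12]. Boosting [10] on the examples that an empirical risk minimizer gets right is the reduction of David et al. [9], and our analysis of it uses chaining in the spirit of Audibert and Bousquet [2]. Theorem 6.3 adapts the standard hard distribution for bounded label noise [18]. Theorem 8.2 adapts a class of Daniely et al. [6].

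## 2 PROBLEM FORMULATION

A principal has $N$ tasks with features $x_1,\dots,x_N\in\mathcal X$. She knows a nonempty concept class $\mathcal F\subseteq\mathcal Y^{\mathcal X}$. The sets $\mathcal X$ and $\mathcal Y$ are finite, and their sizes do not enter our upper bounds. Task $i$ is given to worker $i$ alone.

### 2.1 Agent model

By working on his task, worker $i$ learns a *type* $\tau_i$ from a finite set. The type determines his observed label $\tilde y_i\in\mathcal Y$. It may be that label alone, as in the strategy space of [16], or it may also contain features and other information.

An *environment* is a joint distribution of a classifier $f^*\in\mathcal F$ and the pairs $(x_i,\tau_i)_{i\le N}$. The workers know the environment, but need not know the realization of $f^*$. The principal sees only the features. An environment is *exchangeable* if permuting the workers leaves it unchanged, as happens when tasks are i.i.d. given $f^*$.

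A *shortcut* for worker $i$ replaces $\tau_i$ by a signal $\tau_i^\circ$ that is generated from $\tau_i$ with fresh randomness. Its *error* is
$$\min_{\psi}\Pr[\psi(\tau_i^\circ)\ne\tilde y_i].$$
Not looking at the task, the deviation studied in [16, Section 8], is a shortcut. So are skipping hard tasks and identifying the genus but not the species. Workers maximize expected payment.

### 2.2 The principal's design objective

After the observations are made, a mechanism may send the workers private random signals that are independent of the environment. Each worker then sends a message containing a report $\hat y_i\in\mathcal Y$. Payments lie in $[0,1]$ and may depend on all features, signals and messages. A mechanism is *minimal* if it sends nothing and collects only the reports.

A Bayesian Nash equilibrium (BNE) is *truthful* if $\hat y_i=\tilde y_i$ always. The *cost* of a shortcut is the expected payment that a worker loses by taking it and then acting optimally, while the others keep their strategies. A mechanism *secures value $v$ at level $p$* if it has a truthful BNE in which every shortcut of error at least $p$, for every worker, costs at least $v$. Scaling payments by more than $c/v$ then strictly deters all such shortcuts that save at most $c$ in effort.

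## 3 OUR APPROACH

### 3.1 Replacing the reference answer by a test

A *test* is a function $h:\mathcal X\times\mathcal Y\to\{0,1\}$. A reference answer is a test that accepts exactly one label at each $x$. A general test may accept many wrong labels, which does no harm if the worker cannot find them.

Our training data are *triples* $z=(x,y,a)$ with $a\neq y$, where $y$ is a report and $a$ is a rival label. A test *resolves* $z$ if $h(x,y)=1$ and $h(x,a)=0$. Its loss is
$$\ell(h,z)=\tfrac12\big(1-h(x,y)+h(x,a)\big)\in[0,1],$$
which is zero exactly when it resolves $z$. For an index set $S$, write $L_S(h)=\sum_{j\in S}\ell(h,z_j)$.

It matters that a test judges one label at a time. If we paid for winning a comparison, the worker would supply a weak rival, and nobody else has worked on his task.

### 3.2 Learning with many labels

**Definition 3.1 (Natarajan dimension [20]).** The Natarajan dimension of $\mathcal F$ is the largest number of points $x_j$, each with two distinct labels, such that every choice of one of the two labels at each point is realized by some $f\in\mathcal F$.

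For binary labels this is the VC dimension. We denote it by $d$ and assume $d\ge1$.

A *pseudo-cube* is a nonempty finite class $H\subseteq\mathcal Y^{[n]}$ such that, for every $f\in H$ and $j\in[n]$, some member of $H$ differs from $f$ exactly at $j$. The DS dimension of a class is the largest $n$ for which one of its restrictions to $n$ points contains a pseudo-cube. Restrictions of pseudo-cubes are pseudo-cubes, so the result of Brukhim et al. gives the following.

**Lemma 3.2 (Theorem 2 of [4]).** *For every $n\geq 1$ there is a pseudo-cube on $[n]$ of Natarajan dimension one.*

## 4 MECHANISM AND RESULTS

### 4.1 When is a concept class elicitable?

The classifier must be related to what the workers observe. We use the following condition, with $0<\delta\le1$.

**$\delta$-majority condition:** For every worker $i$ and every type $\tau$ of positive probability,
$$\Pr[f^*(x_i)=\tilde y_i\mid\tau_i=\tau]\ge\frac{1+\delta}{2}.$$

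The errors may otherwise depend on the tasks and workers in any way.

This condition is not implied by those of [16], which bound the classifier's error given the ground truth. For binary labels, however, it is what the scores of [16] need for strict truthfulness even when $f^*$ is known. This is immediate for output agreement. Their surrogate loss $\varphi$, built from a loss $l$ and error rates $p_\pm$, satisfies
$$\varphi(t,+1)-\varphi(t,-1)=\frac{l(t,+1)-l(t,-1)}{1-p_+-p_-}.$$
So for $t=\pm1$ and $l(t,y)=\psi(ty)$ with $\psi(-1)>\psi(1)$, it ranks reports exactly as output agreement does. The distinction has consequences. With a perfect classifier, prior $0.9$ on $+1$ and $p_\pm=0.2$, a worker who observes $-1$ expects the classifier to agree with probability only $4/13$.

Under the majority condition, a principal who knew $f^*$ could pay $\mathbb 1(\hat y_i=f^*(x_i))$ and secure value $\delta p$ at level $p$. We ask for a constant fraction of this benchmark.

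**Definition 4.1.** $\mathcal F$ is *$(\delta,p)$-elicitable with $N$ workers* if a single mechanism secures value $\delta p/12$ at level $p$ in every exchangeable $N$-worker environment that satisfies the $\delta$-majority condition.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following hold for all $\delta\in(0,1]$, all $p\in(0,1/2]$, and every class $\mathcal F$ of Natarajan dimension $d\geq1$.*

1. *If $N\ge Cd/(\delta^2p)$, then $\mathcal F$ is $(\delta,p)$-elicitable with $N$ workers.*
2. *If $d\ge2$ and $N\le d/(576\,\delta^2p)$, then it is not.*

The proof is completed in Section 6.

### 4.2 Main mechanism

The mechanism knows only $\mathcal F$ and $\delta$. Set $\gamma=\delta/2$. As in [16], we train twice and score each half of the workers using the other half.

> **MECHANISM 1: Report and Bet (RB)**
>
> 1. Independently for each worker $i$, draw a bonus set $R_i\subseteq\mathcal Y$ and show it to him. With probability $1/2$ it is empty. Otherwise it is a uniformly random subset.
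> 2. Collect a report $\hat y_i$ and a bet $a_i\in\mathcal Y$. Call worker $i$ *contested* if $a_i\ne\hat y_i$.
> 3. Split the workers into two groups by fair coins. For each group, run Mechanism 2 on the triples $(x_j,\hat y_j,a_j)$ of its contested workers. Let $h_i$ be the test from the group that does not contain $i$.
> 4. Pay worker $i$ the amount $\big(h_i(x_i,a_i)+\gamma\,\mathbb 1(a_i\in R_i)\big)/(1+\gamma)$.

Mechanism 2 is a randomized training procedure whose output distribution does not depend on the order of its input. We describe it in Section 5, where we prove the following guarantee.

**Lemma 4.3.** *Fix any triples $z_i=(x_i,y_i,a_i)$, $i\in[m]$. For each $i$, run Mechanism 2 on a list that includes each $z_j$, $j\ne i$, independently with probability $1/2$. Let $s_i(y)$ be the probability that the resulting test accepts $(x_i,y)$. For an absolute constant $C_0$ and every $f\in\mathcal F$,*
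$$\sum_{i=1}^m\big(s_i(y_i)-s_i(a_i)\big)\ \ge\ \sum_{i=1}^m\big(2\cdot\mathbb 1(f(x_i)=y_i)-1\big)-C_0\sqrt{dm}.\tag{1}$$

Given a strategy profile, let $u_i(y\mid\tau)=\mathbb E[h_i(x_i,y)\mid\tau_i=\tau]$. Call worker $i$ *settled* if
$$u_i(\tilde y_i\mid\tau_i)\ge u_i(y\mid\tau_i)+\gamma\qquad\text{for all }y\ne\tilde y_i.$$
Let $\varepsilon_i$ be the probability that he is not settled.

**Theorem 4.4.** *In every environment, (RB) has a truthful BNE, which can be taken symmetric if the environment is exchangeable. Under the $\delta$-majority condition, every truthful BNE satisfies*
$$\sum_i\Pr[a_i\ne\tilde y_i]\le\frac{4C_0^2d}{\delta^2},\qquad\sum_i\varepsilon_i\le\frac{32C_0^2d}{\delta^2}.$$

*Intuition:* A worker bets against his observation only if he expects this to lower his test score by at most $\delta/2$. If many workers do so, the test learns to lower their scores by almost $\delta$. Hence few do. The random bonus makes every nearly competitive wrong label produce a contest with constant probability.

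*Proof.* Fix all reports to be truthful. The choice of bets is a finite Bayesian game. By Nash's theorem it has an equilibrium, and a symmetric one if the environment is exchangeable. A worker's report does not affect his own payment, so this is a BNE of (RB).

Now fix any truthful BNE. Let $I$ be the set of contested workers, and let $\mu=\mathbb E|I|$. Given $\tau_i$, the pair $(R_i,a_i)$ is independent of $(f^*,x_i,h_i)$. Since $a_i$ is a best response,
$$u_i(\tilde y_i\mid\tau_i)-u_i(a_i\mid\tau_i)\le\gamma$$
almost surely. Conditioning the $i$-th term on $(\tau_i,R_i,a_i)$ therefore gives
$$\mathbb E\sum_{i\in I}\big(h_i(x_i,\tilde y_i)-h_i(x_i,a_i)\big)\le\gamma\mu,\qquad
\mathbb E\sum_{i\in I}\big(2\cdot\mathbb 1(f^*(x_i)=\tilde y_i)-1\big)\ge\delta\mu.$$

The training list for $h_i$ includes each other contested worker independently with probability $1/2$. We may thus apply (1) to the realized contested triples, with $f=f^*$. Taking expectations and using Jensen's inequality,
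$$\gamma\mu\ge\delta\mu-C_0\sqrt{d\mu}.$$
Hence $\mu\le4C_0^2d/\delta^2$.

If worker $i$ is not settled, some $y\ne\tilde y_i$ has $u_i(y\mid\tau_i)+\gamma>u_i(\tilde y_i\mid\tau_i)$. With probability $1/8$, the set $R_i$ contains $y$ and omits $\tilde y_i$. In that event $\tilde y_i$ is not an optimal bet, so $i\in I$. Thus $\sum_i\varepsilon_i\le8\mu$. □

## 5 LEARNING A TEST FROM CONTESTED REPORTS

We first build a test of constant error from $O(d)$ noiseless triples. We then boost it and stop early.

### 5.1 A weak test

Take triples $z_1,\dots,z_k$ and disjoint sets $A,B\subseteq[k]$. A class *realizes* $(A,B)$ if, for every choice of $c_j\in\{y_j,a_j\}$ for $j\in A$, it contains an $f$ with
$$f(x_j)=c_j\ \ (j\in A),\qquad f(x_j)=y_j\ \ (j\in B).$$
If $\mathcal F$ realizes $(A,B)$, the points indexed by $A$ are distinct and shattered, so $|A|\le d$.

The *cube test* $g_{A,B}$ accepts $(x,y)$ if the subclass $\{f\in\mathcal F:f(x)=y\}$ realizes $(A,B)$. From now on, $k=2000d$.

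**Lemma 5.1.** *Let $\nu$ be a distribution on triples such that some $f\in\mathcal F$ has $f(x)=y$ throughout its support. Draw $k$ triples independently from $\nu$. With probability at least $1/2$, some cube test on them leaves at most $1/4$ of the mass of $\nu$ unresolved.*

*Proof.* Fix $n=k+1$ triples from the support. Define
$$Z(b)=\sum_{(A,B)\text{ realized by }\mathcal F}b^{|B|},$$
and let $Z_i(b)\geq1$ be the part of this sum with $i\notin A\cup B$.

For $0<b\le1$, draw a pair from the terms of $Z_i(b)$ with probability proportional to its weight. Let $q_i$ be the probability that its test accepts $y_i$ at $x_i$. Let $w_i$ be the probability that it accepts both $y_i$ and $a_i$. The test fails to resolve $z_i$ with probability $1-q_i+w_i$.

The pair $(A,B\cup\{i\})$ is realized exactly when $g_{A,B}$ accepts $y_i$. The pair $(A\cup\{i\},B)$ is realized exactly when it accepts both labels. Consequently,
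$$Z=Z_i(1+bq_i+w_i),\qquad Z'=\sum_iZ_iq_i,\qquad\sum_iZ_iw_i=\sum_{(A,B)}|A|\,b^{|B|}\le dZ.$$
The first identity gives $Z/3\le Z_i\le Z$. The other two then give
$$\sum_iq_i\ge(\ln Z)',\qquad\sum_iw_i\le3d.$$

Every pair $(\emptyset,B)$ is realized, so $Z(b)\ge(1+b)^n$. Also $Z(0)\le\sum_{j\le d}\binom nj\le(en/d)^d$. Averaging over $b$ uniform in $(0,1/16)$,
$$\mathbb E_b\sum_i(1-q_i+w_i)\le n-16\ln\frac{Z(1/16)}{Z(0)}+3d\le\frac n{32}+16d\ln\frac{en}d+3d\le\frac n8,$$
where the last step uses $n/d\ge2000$.

Now draw the $n$ triples independently from $\nu$. By symmetry, this random cube test on the first $k$ triples fails on the last one with probability at most $1/8$. The best cube test on the first $k$ triples therefore leaves expected mass at most $1/8$ unresolved. Markov's inequality completes the proof. □

### 5.2 Noisy triples

Ties below are broken by fixed orders on $\mathcal F$ and on the pairs $(A,B)$.

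> **MECHANISM 2: Training a test**
>
> Input: triples $(z_j)_{j\in P}$.
>
> 1. Choose $\hat f\in\mathcal F$ that maximizes the size of $G=\{j\in P:\hat f(x_j)=y_j\}$. Set $\hat L=|P\setminus G|$, $t=0$ and $h^0\equiv0$.
> 2. While $L_P(h^t)>\hat L+k$, increase $t$ by one and do the following.
>    - Give each $j\in G$ weight $3^{e}$, where $e$ counts the tests among $g_1,\dots,g_{t-1}$ that fail to resolve $z_j$. Normalize the weights to a distribution $\nu_t$.
>    - Draw $k$ indices independently from $\nu_t$. Repeat until some cube test on them leaves at most $1/4$ of $\nu_t$ unresolved. Call this test $g_t$.
>    - Let $h^t$ accept when more than half of $g_1,\dots,g_t$ accept.
> 3. Return $h^t$.

*Intuition:* Boosting controls the tests only on $G$. Off $G$, however, $\hat f$ is already charged the largest possible loss. A test whose losses differ much from those of $\hat f$ must therefore be better than $\hat f$, and the procedure stops. Until then, successive loss vectors converge geometrically. This is why (1) has no logarithmic factor.

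*Proof of Lemma 4.3.* Assume $m\geq1$, and split $[m]$ into $P$ and $Q$ by fair coins. Run Mechanism 2 on $P$. Let $n=|P|$, and let $J$ be the number of rounds. We will show that
$$\mathbb E L_Q(h^J)\le\mathbb E\hat L+O(\sqrt{km}).\tag{2}$$
This suffices, because
$$\mathbb EL_Q(h^J)=\frac14\sum_i\big(1-s_i(y_i)+s_i(a_i)\big),\qquad\mathbb E\hat L\le\frac12\sum_i\mathbb 1(f(x_i)\ne y_i).$$

*Step 1: the training loss.* Let $\rho=\sqrt3/2$. Each round multiplies the total weight by at most $3/2$. A triple in $G$ that $h^t$ does not resolve has weight at least $3^{t/2}$ after round $t$. Hence $L_G(h^t)\le m\rho^t$ for $0\le t\le J$.

Put $e_t=L_P(h^t)-\hat L$, and note that $e_t\le L_G(h^t)$. Round $t$ can therefore be executed only if $m\rho^{t-1}>k$. All sums over $t\geq1$ below are restricted to such $t$. For these values, define
$$\beta_t=\tfrac14\sqrt{k/m}\;\rho^{-(t-1)/2}\le\tfrac14.$$

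For $0\le t\le J$ we have
$$D_t:=\sum_{j\in P}\big|\ell(h^t,z_j)-\mathbb 1(j\notin G)\big|=2L_G(h^t)-e_t\le2m\rho^t-e_t.$$
Let $\Delta_{t,j}=\ell(h^t,z_j)-\ell(h^{t-1},z_j)\in[-1,1]$ and $V_t=\sum_{j\in P}\Delta_{t,j}^2$. Then $V_t\le D_t+D_{t-1}$. Since $e_t>0$ for $t<J$, and $3\beta_t\le1$,
$$e_J+\sum_{t\le J}3\beta_tV_t\le e_J+\max\{-e_J,0\}+12\sum_t\beta_tm\rho^{t-1}.$$
The first two terms on the right add up to $\max\{e_J,0\}\le\min\{k,m\}\le\sqrt{km}$. Thus, for every run,
$$L_P(h^J)+\sum_{t\le J}3\beta_tV_t\le\hat L+\sqrt{km}\Big(1+3\sum_t\rho^{(t-1)/2}\Big).\tag{3}$$

*Step 2: generalization of one round.* A cube test is described by $k$ indices in $[m]$ and a pair $(A,B)$. There are $(3m)^k$ descriptions. Fix a sequence $\omega$ of $t$ descriptions. It determines the numbers $\Delta_{t,j}$ without reference to the split. Define
$$X_t(\omega)=\beta_t\Big(\sum_{j\in Q}\Delta_{t,j}-\sum_{j\in P}\Delta_{t,j}\Big)-3\beta_t^2\sum_{j\in P}\Delta_{t,j}^2.$$

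For $|u|\le1/4$ we have $e^u\le1+u+u^2$ and $e^{-u-3u^2}\le1-u-u^2$. The second inequality follows from $\ln(1-v)\ge-v-v^2$, valid for $|v|\le1/2$, with $v=u+u^2$. Averaging over the coins, with $u_j=\beta_t\Delta_{t,j}$, gives
$$\mathbb Ee^{X_t(\omega)}=\prod_j\frac{e^{u_j}+e^{-u_j-3u_j^2}}2\le1.$$

We next bound the probability that the procedure chooses $\omega$. If any round is executed, then $n/2=L_P(h^0)>\hat L$, so $|G|>n/2$. Every index therefore has $\nu_s$-probability at most $3^{s-1}/|G|\le3^s/n$. By Lemma 5.1, repeating the draw until success multiplies probabilities by at most two. Given the split, the probability that $J\ge t$ and the first $t$ descriptions equal $\omega$ is thus at most $(2\cdot3^t/n)^{kt}$.

On the event $J\ge t$, let $X_t$ be the value at the chosen sequence, and let
$$Y_t=X_t-kt\ln(6\cdot3^tm/n).$$
The last two bounds give
$$\mathbb E\big[\mathbb 1(J\ge t)\,Y_t\big]\le\mathbb E\big[\mathbb 1(J\ge t)\,e^{Y_t}\big]\le(3m)^{-kt}\sum_\omega\mathbb Ee^{X_t(\omega)}\le1.$$
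Since $n$ is binomial, $\mathbb E[1/(n+1)]\le2/(m+1)$. Together with $\ln v\le v/e$ and $1/n\le2/(n+1)$, this yields $\mathbb E[\mathbb 1(n\ge1)\ln(m/n)]\le4/e<2$. Therefore
$$\mathbb E\big[\mathbb 1(J\ge t)\,X_t\big]\le1+kt(\ln6+t\ln3+2)\le6kt^2.\tag{4}$$

*Step 3: summing the rounds.* The test $h^0$ has loss $1/2$ on every triple, so $\mathbb E[L_Q(h^0)-L_P(h^0)]=0$. Divide (4) by $\beta_t$ and sum over $t$. The increments telescope, giving
$$\mathbb EL_Q(h^J)\le\mathbb E\Big[L_P(h^J)+\sum_{t\le J}3\beta_tV_t\Big]+24\sqrt{km}\sum_tt^2\rho^{(t-1)/2}.$$
The series here and in (3) are bounded by absolute constants. This proves (2). □

## 6 EFFORT SENSITIVE WORKERS

We first convert the guarantee of Theorem 4.4 into an incentive to work.

**Theorem 6.1.** *In every truthful BNE of (RB), a shortcut of error at least $p$ costs worker $i$ at least $\frac\delta6(p-\varepsilon_i)$.*

*Proof.* Let $a^\circ$ be his bet after the shortcut. Given $\tau_i$, the pair $(R_i,a^\circ)$ is independent of $(x_i,h_i)$. His expected test score is therefore $\mathbb E\,u_i(a^\circ\mid\tau_i)$. For every type and bonus set, he earns no more than he would from the optimal informed bet.

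The event $R_i=\emptyset$ has probability at least $1/2$ and is independent of $(\tau_i,\tau_i^\circ)$. Conditional on it, he is settled and has $a^\circ\ne\tilde y_i$ with probability at least $p-\varepsilon_i$. In that case he loses at least $\gamma/(1+\gamma)\ge\delta/3$. □

For lower bounds, we let the worker fabricate his observation.

**Lemma 6.2.** *Suppose worker $i$ can generate a type $\tau_i'$ from a shortcut so that replacing $\tau_i$ by $\tau_i'$ changes the joint law of all features and types by at most $\eta$ in total variation. Then the shortcut costs at most $\eta$, under every mechanism and strategy profile.*

*Proof.* He follows his original strategy with $\tau_i'$ in place of $\tau_i$. With strategies fixed, his expected payment is a $[0,1]$-valued function of the features and types. □

**Theorem 6.3.** *Let $\mathcal F$ have Natarajan dimension $d\ge2$, and let $\delta\in(0,1]$ and $p\in(0,1/2]$. There is an environment satisfying the $\delta$-majority condition, with tasks i.i.d. given $f^*$, in which a shortcut of error $p$ costs at most*
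$$\delta p\cdot\min\Big\{1,\ \delta\sqrt{2p(N-1)/(d-1)}\Big\}.$$
*This holds for every mechanism, including one designed for this environment.*

*Proof.* Take shattered points $\xi_0,\dots,\xi_{d-1}$ with label pairs $v_j^+,v_j^-$. Let $\theta_0=+1$, and let $\theta_1,\dots,\theta_{d-1}$ be independent uniform signs. Choose $f^*$ with $f^*(\xi_j)=v_j^{\theta_j}$.

A task has feature $\xi_0$ with probability $1-2p$, and is otherwise uniform on the other points. At $\xi_0$ the observed label is $v_0^+$. At any other $\xi_j$ it is $f^*(\xi_j)$ with probability $(1+\delta)/2$, and otherwise it is the other label of the pair. The type is $(x_i,\tilde y_i)$. The majority condition holds by symmetry.

The shortcut reveals only $x_i$ and has error $p$. The worker fabricates $v_0^+$ at $\xi_0$, and tosses a fair coin between the two labels elsewhere.

Condition on all features and the peers' types, with $x_i=\xi_j$ and $j\ge1$. Let $M$ be the conditional mean of $\theta_j$. The real and fabricated labels are at total variation distance $\delta|M|/2$. By Lemma 6.2, the cost is at most $\delta p\,\mathbb E[\,|M|\mid x_i\neq\xi_0]$, which is at most $\delta p$.

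Suppose that $r$ peers have feature $\xi_j$. The conditional expectation of $|M|$ equals the total variation distance between the laws of their labels under the two values of $\theta_j$. These laws have Hellinger affinity $(1-\delta^2)^{r/2}$. Their distance is thus at most
$$\sqrt{1-(1-\delta^2)^r}\le\delta\sqrt r.$$
Finally, $\mathbb E\sqrt r\le\sqrt{2p(N-1)/(d-1)}$. □

*Proof of Theorem 4.2.* Take $C=64C_0^2$. In a symmetric truthful BNE, Theorem 4.4 gives $\varepsilon_i\le32C_0^2d/(\delta^2N)\le p/2$. Theorem 6.1 then gives part 1. By Theorem 6.3, securing value $\delta p/12$ requires
$$N-1\ge\frac{d-1}{288\,\delta^2p}\ge\frac d{576\,\delta^2p},$$
which gives part 2. □

## 7 ELICITATION WITHOUT LEARNABILITY

For binary labels, Theorem 4.2 supports the view of [16], since the same dimension governs elicitation and learning. With many labels the two separate.

**Theorem 7.1.** *For every $n$ there is a class $\mathcal F$ on $[n]$ with the following properties. Let $f^*$ be uniform on $\mathcal F$, let features be i.i.d. uniform, and let each worker observe $x_i$ and $\tilde y_i=f^*(x_i)$.*

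1. *For every $p\in(0,1/2]$ and $N\ge C/p$, (RB) secures value $p/12$ at level $p$.*
2. *Every learner that receives $M$ correctly labeled examples predicts the label of a fresh task with probability at most $M/n+C_0/\sqrt n$.*

Fix $N\geq C/p$ and let $n$ grow. A unit reward for agreeing with any reference answer computed from the features and the peers' reports then pays a truthful worker almost nothing. The guarantee of (RB) is unchanged.

*Proof.* Let $\mathcal F$ be the pseudo-cube of Lemma 3.2. Part 1 follows from the proof of Theorem 4.2, with $d=\delta=1$.

For part 2 we first prove a claim. *If $H$ is a pseudo-cube on $[m]$ of Natarajan dimension one and $v$ is any labeling of $[m]$, then a uniform $f\in H$ agrees with $v$ on at most $C_0\sqrt m$ points in expectation.*

Fix labels $v'(j)\ne v(j)$. For $f\in H$, form the triples $(j,f(j),a_j^f)$, where $a_j^f=v(j)$ if $f(j)\ne v(j)$, and $a_j^f=v'(j)$ otherwise. Apply Lemma 4.3 to the class $H$, and call the resulting scores $s_j^f$. The nonnegative numbers
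$$T(f,j)=1-s_j^f(f(j))+s_j^f(a_j^f)$$
satisfy $\sum_jT(f,j)\le C_0\sqrt m$.

Suppose $f(j)=v(j)$, and choose $f'\in H$ that differs from $f$ exactly at $j$. The triples of $f$ and $f'$ coincide away from $j$, so $s_j^f=s_j^{f'}$. Hence
$$T(f,j)+T(f',j)\ge1-s_j^f(v(j))+s_j^{f}(v(j))=1.$$
Different agreements $(f,j)$ use disjoint terms, because $f$ is recovered from $f'$ by resetting coordinate $j$ to $v(j)$. There are thus at most $C_0\sqrt m\,|H|$ agreements, which proves the claim.

Now condition on the learner's examples and randomness. On the unseen points, if there are any, $f^*$ is uniform on a pseudo-cube of Natarajan dimension one, and the learner's predictions form a fixed labeling. By the claim, at most $C_0\sqrt n$ of these predictions are right in expectation. At most $M$ points have been seen. □

## 8 MINIMAL MECHANISMS AND WEAKER CLASSIFIERS

### 8.1 The extra label is necessary

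The mechanisms of [16] are minimal, while (RB) collects two labels from each worker. This difference cannot be removed.

**Theorem 8.1.** *Fix $\delta\in(0,1)$. For each class below, consider any minimal mechanism for which truthful reporting is a BNE in all exchangeable environments satisfying the $\delta$-majority condition.*

1. *There is a class with three labels and $d=1$, and a noiseless environment, in which a shortcut of error $1/2$ costs nothing, for every $N$.*
2. *For every $\mathcal Y$ with $|\mathcal Y|\ge2$, there is a class of two classifiers, and a noiseless environment with uniform labels, in which not looking at the task costs at most $4N/((1-\delta)|\mathcal Y|)$.*

On both classes, (RB) secures value $\delta/24$ at level $1/2$ with $O(1/\delta^2)$ workers.

*Proof.* In all environments below, $f^*$ is fixed, tasks are i.i.d., and $\tau_i=\tilde y_i$. Fix a worker. Let $U(x,y)$ be his expected payment for reporting $y$ at feature $x$ when his peers are truthful in the base environment.

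(1) Let $\mathcal X=[n]\times\{0,1\}$ with $n\ge2/(1-\delta)$, and let $f_0(j,b)=b$. For $\xi\in\mathcal X$, let $f_\xi$ equal $f_0$ except that $f_\xi(\xi)=2$. These functions form a class with $d=1$. In the base environment, $x$ is uniform, $f^*=f_0$ and $\tilde y=f_0(x)$.

Perturb the base environment by replacing each pair $(x,\tilde y)$ with $(\xi,2)$ with probability $\alpha$, and by taking $f^*=f_\xi$. Given any observed label, $f_\xi$ agrees with it with probability at least $1-1/n$. So the majority condition holds.

A worker who observes $2$ knows that his feature is $\xi$, and must be willing to report $2$. The law of his peers' data is within $N\alpha$ of the base law. Therefore $U(\xi,2)\ge U(\xi,y)-2N\alpha$ for all $y$. Letting $\alpha\to0$ shows that $2$ is an optimal report at every feature in the base environment. Reporting $2$ without looking costs nothing.

(2) Let $\mathcal X=\mathcal Y^2$, and let $f_1,f_2$ be the coordinate projections. In the base environment, $\tilde y$ is uniform and $x=(\tilde y,\tilde y)$. Put $\eta=(1-\delta)/2$, and fix labels $s\ne s'$. Consider two perturbations.

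- Take $f^*=f_1$. When $\tilde y=s$, let $x=(s,s')$ with probability $1-\eta$, and $x=(s',s')$ otherwise.
- Take $f^*=f_2$. When $\tilde y=s'$, let $x=(s,s')$ with probability $1-\eta$, and $x=(s,s)$ otherwise.

Both satisfy the majority condition, and both change the law of the peers' data by at most $N/|\mathcal Y|$. Write $W(x)=U(x,s)-U(x,s')$. Truthfulness of $s$ in the first and of $s'$ in the second gives
$$(1-\eta)W(s,s')+\eta W(s',s')\ge-\frac{2N}{|\mathcal Y|},\qquad(1-\eta)W(s,s')+\eta W(s,s)\le\frac{2N}{|\mathcal Y|}.$$
Hence $W(s,s)-W(s',s')\le4N/(\eta|\mathcal Y|)$. The left side is the base loss from reporting $s'$ in place of $s$, plus the base loss from reporting $s$ in place of $s'$. Averaging over pairs shows that a uniformly random report loses at most $2N/(\eta|\mathcal Y|)$. □

*Remark (known prior).* If the principal knows the environment and $\tau_i=\tilde y_i$, one label suffices. She draws $R_i$ and places the equilibrium bet on the worker's behalf, paying zero for reports of probability zero. This only restricts his deviations, so Theorem 6.1 still applies. Suppose also that distinct labels induce distinct posteriors on the features and the peers' labels. Averaging the payment with a $[0,1]$-valued quadratic score for that posterior, as in [19], then makes truthful reporting strict and retains half of the secured value.

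### 8.2 The threshold one half is sharp

With many labels, one might hope that a classifier only has to output the observed label more often than any other. This is not enough.

**Theorem 8.2.** *For every $n\ge2$ there are a class with $d=1$ and an exchangeable environment with the following properties. Given a worker's type, $f^*(x_i)$ equals $\tilde y_i$ with probability exactly $1/2$, and equals each other label with probability at most $2\cdot4^{-n}$. Yet under every mechanism, a shortcut of error $1/2$ costs at most $N/(2n)$.*

*Proof.* Let $\mathcal X=[n]\times\{0,1\}$, $\Theta=\{0,1\}^{\mathcal X}$ and $\mathcal Y=\{0,1\}\sqcup\Theta$. For $\theta\in\Theta$, set $f_\theta(j,b)=b$ if $\theta(j,b)=b$, and $f_\theta(j,b)=\theta$ otherwise. Any two labels available at a point include an element of $\Theta$, and that label identifies the classifier. Two points therefore cannot be shattered, so $d=1$.

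Draw $\theta$ uniformly and take $f^*=f_\theta$. Draw the features independently and uniformly, and let $\tau_i=\tilde y_i=\theta(x_i)$.

Given $\tilde y_i$, the second coordinate of $x_i$ equals $\tilde y_i$ with probability $1/2$, and this is exactly when the classifier agrees. It never outputs the opposite bit. It outputs a given $\theta'\in\Theta$ with conditional probability at most $2/|\Theta|=2\cdot4^{-n}$.

Unless a peer has the same feature, $\tilde y_i$ is a fair coin given all features and the peers' types. A worker who does not look can toss his own coin. A shared feature has probability at most $N/(2n)$, so Lemma 6.2 applies. □

## 9 DISCUSSIONS AND CONCLUSION

Under the majority condition and with bounded payments, the Natarajan dimension determines, up to a constant factor, how many workers machine-learning aided peer prediction needs. The number of labels is irrelevant, and the principal need not be able to predict them.

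The guarantee also tolerates misbehavior. Suppose $b$ workers send arbitrary messages, which may depend on the realized environment but not on the other workers' bonus sets and coins, or on the principal's later coins. Suppose the rest play a truthful equilibrium against them. Each deviator contributes at most one in absolute value to each sum in (1). If $\mu$ counts only the remaining contested workers, the proof of Theorem 4.4 gives
$$\delta\mu/2\le2b+C_0\sqrt{d(\mu+b)}.$$
Hence $\mu=O(d/\delta^2+b/\delta)$.

Our results have several limitations. A truthful report in (RB) is only a weak best response, because a worker is paid for his bet. We do not rule out untruthful equilibria. The bonus sets must be disclosed after the effort decision. Finally, our constants are large, and Mechanism 2 is not claimed to be computationally efficient. Finding efficient tests for natural concept classes remains open.
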